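# A Short Proof of Exponential Convergence to Equilibrium on Sub-Cayley Trees

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Sokal–Thomas theorem for random walk with inward drift on a sub-Cayley rooted tree of bounded degree, at subcritical activity. One explicit Liapunov function yields both the spectral gap and the exponential moment of the hitting time to the root, with the original constant. (The moment statement must exclude the tree with a single edge, where it fails.) If the tree is infinite and has $c_N\asymp\mu^NN^{\gamma-1}$ vertices of level $N$, we recover the bounds $\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}$ on the modified autocorrelation time near the critical point.

**KEY WORDS:** Markov chain; spectral gap; Liapunov function; sub-Cayley tree; self-avoiding walk; Berretti–Sokal algorithm.

## 1. INTRODUCTION

A Monte Carlo algorithm is useful near a critical point only if its autocorrelation time does not grow too quickly there. A test case for rigorous methods is the Berretti–Sokal algorithm [1], which samples self-avoiding walks of variable length $N$, with weight $\beta^N$, by adding or removing a final step. The walks form a rooted tree, and the algorithm is a random walk on this tree. The tree is *sub-Cayley*: the descendants of any vertex form a copy of a subtree containing the root.

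Sokal and Thomas [2] proved that on such a tree the random walk converges exponentially to equilibrium at every subcritical $\beta$, with an explicit rate. If the tree is infinite and the number of vertices of level $N$ is $c_N\asymp\mu^NN^{\gamma-1}$, their estimates give

$$\langle N\rangle^2\lesssim\tau\lesssim\langle N\rangle^{1+\gamma}\qquad\text{as }\beta\uparrow\mu^{-1}\tag{1.1}$$

where $\tau$ is the modified autocorrelation time (2.2) and the time-scale parameter $M$ of the walk stays bounded. Their proof of the rate takes twelve lemmas. It uses a coupling and a return-time identity to obtain a nonlinear inequality for a generating function. It then selects the right branch of solutions by a continuity argument on finite trees, and finally removes the cutoff.

The difficulty is that the drift can point outward over large regions. The natural Liapunov function $K^{|x|}$, where $|x|$ is the level of $x$, therefore works only when the drift is uniformly inward [2, Section 5]. Our observation is that it can be repaired by *multiplying its increment at each vertex by a suitably normalized partition function of the subtree at that vertex*. The drift inequality then becomes the one-step recursion for these partition functions (Lemma 3.1). Together with a standard criterion, proved in Section 2, this gives the whole theorem, with no coupling, cutoff or bootstrap. Section 4 supplies the lower bound in (1.1). Section 5, which is not needed for the rest, obtains a version of the gap bound with no free parameter from the triangle inequality.

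Several earlier works are close to this one. Lawler and Sokal [3] used Cheeger's inequality to treat a wider class of graphs, with a weaker rate. The path method of Diaconis and Stroock [4], with edge lengths as in Kahale [5], is another route to spectral gaps. A working note for the book of Aldous and Fill [6] mentions a draft applying the path method to subperiodic trees; we have not seen that draft. Closest in technique are the variational formulas for the Dirichlet eigenvalue on a tree due to Shao and Mao [7] and Wang and Zhang [8], which extend those of Chen [9]. Up to scaling and an additive constant, our Liapunov function is the solution of Poisson's equation written down in [8], with source $K^{|x|}$. The spectral half of the theorem could also be deduced from their formulas with this test function. We claim no novelty for these general tools. Our contribution is the choice of source and normalization, which gives both halves of the theorem, with their exact constant, from one direct computation.

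## 2. PRELIMINARIES

Let $P$ be the transition matrix of a Markov chain $(X_n)$ on a countable set, reversible with respect to a strictly positive probability measure $\pi$. Then $P$ is a self-adjoint contraction on $l^2(\pi)$; it suffices to consider real functions. The spectral gap is

$$m=1-\sup\operatorname{spec}(P\restriction\mathbf 1^\perp)=\inf_{0\ne f\perp\mathbf 1}\frac{(f,(I-P)f)}{\|f\|^2}\tag{2.1}$$

As in [2], the modified autocorrelation time is

$$\tau'_{\exp}=-1/\log(1-m)\tag{2.2}$$

interpreted as $0$ if $m\ge1$. For $m>0$, elementary bounds on the logarithm give

$$m^{-1}-1\le\tau'_{\exp}\le m^{-1}\tag{2.3}$$

Fix a state $\mathbf 0$ and put $\tau_0=\min\{n\ge1:X_n=\mathbf 0\}$. The following criterion is standard. Part (a) is the Foster–Liapunov argument (see [10]). Part (b) is Schur's test [11], followed by the subtraction of a constant as in [2, Lemma 3.12].

**Proposition 2.1.** Let $r>1$, and let $h\ge1$ be a finite function with $(Ph)(x)\le h(x)/r$ for all $x\ne\mathbf 0$. Then:

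(a) $E_x[r^{\tau_0}]\le h(x)$ for all $x\ne\mathbf 0$.

(b) $m\ge1-1/r$.

*Proof.* (a) Starting from $x\ne\mathbf 0$, the process $r^{n\wedge\tau_0}h(X_{n\wedge\tau_0})$ is a supermartingale. Since $h\ge1$, we get $E_x[r^{n\wedge\tau_0}]\le h(x)$. Let $n\to\infty$.

(b) Given $f\perp\mathbf 1$, put $g=f-f(\mathbf 0)\mathbf 1$, so that $g(\mathbf 0)=0$ and $\|g\|\ge\|f\|$. Multiply the inequality

$$2g(x)g(y)\le g(x)^2\frac{h(y)}{h(x)}+g(y)^2\frac{h(x)}{h(y)}$$

by the symmetric weight $\pi(x)P(x,y)$ and sum over $x,y$. This gives

$$(g,Pg)\le\sum_{x\ne\mathbf 0}\pi(x)\,g(x)^2\,\frac{(Ph)(x)}{h(x)}\le\frac{\|g\|^2}{r}$$

Hence $(f,(I-P)f)=(g,(I-P)g)\ge(1-1/r)\|f\|^2$. ∎

## 3. RANDOM WALK WITH INWARD DRIFT ON A SUB-CAYLEY TREE

Let $G$ be a tree with root $\mathbf 0$. The level $|x|$ of a vertex is its distance from the root, and $c_N$ is the number of vertices of level $N$. We assume $1\le c_1<\infty$. Write $x^-$ for the parent of $x\ne\mathbf 0$, and $x\preccurlyeq z$ if $z$ is a descendant of $x$ (including $z=x$).

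The tree is *sub-Cayley* if, for every $x$, the tree of descendants of $x$, rooted at $x$, is isomorphic to a rooted subtree of $G$ with root $\mathbf 0$. We use only the consequence

$$\#\{z\succcurlyeq x:\ |z|=|x|+k\}\le c_k\qquad\text{for all }x\text{ and }k\tag{3.1}$$

In particular, no vertex has more than $c_1$ children. Put

$$\mu=\limsup_{N\to\infty}c_N^{1/N},\qquad Z(t)=\sum_{N\ge0}c_Nt^N$$

Then $Z(t)<\infty$ for $0\le t<\mu^{-1}$, where $\mu^{-1}=\infty$ for a finite tree.

Fix $0<\beta<\mu^{-1}$ and $M\ge M_0\equiv\sup_x[p(x)+\beta c(x)]$, where $p(x)$ and $c(x)$ count the parents and children of $x$. Note that $1\le M_0\le1+\beta c_1$. The random walk moves to the parent (if there is one) with probability $1/M$, moves to each child with probability $\beta/M$, and otherwise stays where it is. It is reversible with respect to $\pi(x)=\beta^{|x|}/Z(\beta)$, and for $x\ne\mathbf 0$,

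$$M\,[(I-P)f](x)=[f(x)-f(x^-)]-\beta\sum_{y:\,y^-=x}[f(y)-f(x)]\tag{3.2}$$

For $1<K<(\beta\mu)^{-1}$ define

$$\lambda(K)=\frac{\beta(K-1)}{Z(\beta K)-1},\qquad r(K)=\left[1-\frac{\lambda(K)}M\right]^{-1},\qquad\bar r=\sup_Kr(K)\tag{3.3}$$

Since $Z(\beta K)-1\ge\beta K$, we have $0<\lambda(K)\le1-1/K$, so $1<r(K)<\infty$. The number $\bar r$ is the constant (3.10) of [2].

**Theorem 3.1** (Sokal and Thomas). Let $G$ be a sub-Cayley rooted tree with $1\le c_1<\infty$, and let $0<\beta<\mu^{-1}$ and $M\ge M_0$. Then:

(a) The spectrum of $P\restriction\mathbf 1^\perp$ lies in $[1-2M_0/M,\ \bar r^{-1}]$.

(b) Unless $G$ is a single edge, $E_x[\bar r^{\tau_0}]<\infty$ for all $x$.

The exception in (b) is not stated in [2], but it is necessary; see Remark 1 below. To prove the theorem we construct, for each $K$, a function to which Proposition 2.1 applies with $r=r(K)$.

**Lemma 3.1.** For each $K\in(1,(\beta\mu)^{-1})$ there is a function $h$ with $1\le h(x)\le K^{|x|}$ for all $x$, and $(Ph)(x)\le h(x)/r(K)$ for all $x\ne\mathbf 0$.

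*Proof.* Write $t=\beta K$ and $\lambda=\lambda(K)$. Define

$$W(x)=\sum_{z\succcurlyeq x}t^{|z|-|x|},\qquad h(\mathbf 0)=1,\qquad h(x)=h(x^-)+\lambda K^{|x|}W(x)\tag{3.4}$$

By (3.1), $W\le Z(t)<\infty$. Grouping the descendants of $x$ according to its children gives

$$W(x)=1+t\sum_{y:\,y^-=x}W(y)\tag{3.5}$$

For $x\ne\mathbf 0$ it follows that $1+tW(x)\le W(x^-)\le Z(t)$, that is, $\lambda W(x)\le1-1/K$. Thus

$$0\le h(x)-h(x^-)\le K^{|x|}-K^{|x|-1}$$

and summing along the path from the root gives $1\le h(x)\le K^{|x|}$. Finally, for $x\ne\mathbf 0$, (3.2) and (3.5) give

$$M\,[(I-P)h](x)=\lambda K^{|x|}\Big[W(x)-t\sum_{y:\,y^-=x}W(y)\Big]=\lambda K^{|x|}\ge\lambda h(x)$$

This is the required inequality. ∎

*Completion of the Proof of Theorem 3.1.* By Lemma 3.1 and Proposition 2.1, for every admissible $K$,

$$m\ge\frac{\lambda(K)}M,\qquad E_x[r(K)^{\tau_0}]\le K^{|x|}\quad(x\ne\mathbf 0)\tag{3.6}$$

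It remains to optimize over $K$ and to locate the bottom of the spectrum.

(a) The first bound in (3.6) gives $1-m\le\bar r^{-1}$. If $P_0$ is the walk with $M=M_0$, then $P=(1-M_0/M)I+(M_0/M)P_0$. Since $P_0\ge-I$, we get $P\ge(1-2M_0/M)I$, as in [2].

(b) The case $x=\mathbf 0$ follows from the others by conditioning on the first step, so let $x\ne\mathbf 0$. If $c_2\ge1$, then $\lambda(K)\le1/(\beta K)$. A sequence $K_j$ with $r(K_j)\to\bar r$ is therefore bounded, and Fatou's lemma applied to (3.6) gives $E_x[\bar r^{\tau_0}]\le\sup_jK_j^{|x|}<\infty$.

If $c_2=0$, then $G$ is a star and $\sup_K\lambda(K)=1/c_1$. Starting from a leaf, $\tau_0$ is geometric with success probability $1/M$. For $c_1\ge2$ we have $\bar r(1-1/M)=(M-1)/(M-1/c_1)<1$, so the expectation is finite. ∎

**Remarks.** 1. For a single edge and $M>1$, the last computation gives $\bar r(1-1/M)=1$, so $E_x[\bar r^{\tau_0}]=\infty$ at the leaf. By (3.6), the expectation is still finite with any $r\in[1,\bar r)$ in place of $\bar r$. For a single edge and $M=1$, we have $\bar r=\infty$, and (a) is read with $\bar r^{-1}=0$.

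2. The sub-Cayley property served only to bound $W$. On any rooted tree of bounded degree, suppose that $W^*=\sup_{x\ne\mathbf 0}W(x)$ is finite for some $t>\beta$. The same proof, with $\lambda=(1-\beta/t)/W^*$, gives $m\ge\lambda/M$.

We now turn to the critical behavior, for which $G$ is infinite and $\mu\ge1$. Put

$$\delta=1-\beta\mu,\qquad\langle N\rangle=\sum_x\pi(x)|x|,\qquad\Gamma_N=\frac{Nc_N-(N-1)\mu c_{N-1}}{c_N}\quad(N\ge1)$$

By (3.1), $c_{n+k}\le c_nc_k$. Hence $c_{jn+i}\le c_n^jc_i$, and letting $j\to\infty$ shows that $c_n\ge\mu^n$. In particular,

$$Z(t)\to\infty\qquad\text{as }t\uparrow\mu^{-1}\tag{3.7}$$

Below, $C$ denotes constants independent of $\beta$ and $M$, and $\asymp$ means that the ratio of the two sides is bounded above and below by positive constants. The next result is Corollary 3.1 of [2], with an alternative hypothesis added in the last part. The deduction follows theirs.

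**Corollary 3.1.** Under the hypotheses of Theorem 3.1,

$$\tau'_{\exp}\le\frac M\beta\,\inf_{1<K<(\beta\mu)^{-1}}\frac{Z(\beta K)-1}{K-1}\tag{3.8}$$

If $G$ is infinite and $c_N\le A\mu^NN^{\gamma-1}$ for large $N$, then

$$\tau'_{\exp}\le CM\delta^{-1-\gamma}\tag{3.9}$$

If moreover $c_N\asymp\mu^NN^{\gamma-1}$ or $\liminf\Gamma_N>0$, then for $\beta$ close to $\mu^{-1}$,

$$\tau'_{\exp}\le CM\langle N\rangle^{1+\gamma}\tag{3.10}$$

*Proof.* Inequality (3.8) follows from (2.3) and (3.6).

For the rest, note that $\gamma\ge1$ because $c_N\ge\mu^N$, and recall that for $a>0$,

$$1+\sum_{N\ge1}N^{a-1}s^N\asymp(1-s)^{-a}\qquad(0\le s<1)\tag{3.11}$$

Thus $Z(t)\le C(1-t\mu)^{-\gamma}$. In (3.8), take $\beta K$ to be the midpoint of $\beta$ and $\mu^{-1}$. Then $\beta(K-1)=\delta/(2\mu)$ and $1-\beta K\mu=\delta/2$, which gives (3.9).

To obtain (3.10) we need $\langle N\rangle\ge1/(C\delta)$ near $\beta=\mu^{-1}$. If $c_N\asymp\mu^NN^{\gamma-1}$, then (3.11) with $a=\gamma$ and $a=\gamma+1$ gives $\langle N\rangle\asymp\delta^{-1}$. Otherwise use the identity

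$$\delta\langle N\rangle=Z(\beta)^{-1}\sum_{N\ge1}\Gamma_Nc_N\beta^N\tag{3.12}$$

By (3.7), any fixed number of terms is negligible as $\beta\uparrow\mu^{-1}$, so $\liminf\delta\langle N\rangle\ge\liminf\Gamma_N>0$. ∎

## 4. LOWER BOUND ON THE AUTOCORRELATION TIME, BY AN EXPONENTIAL TRIAL FUNCTION

In [2] the lower bound in (1.1) comes from the essential spectrum of an aggregated chain, assuming that $c_{N+1}/c_N$ converges. On a sub-Cayley tree one can instead use an exponential trial function, in the manner of Brooks [12], and that assumption is not needed. By reversibility,

$$(f,(I-P)f)=\frac1M\sum_{x\ne\mathbf 0}\pi(x)\,[f(x)-f(x^-)]^2\tag{4.1}$$

**Proposition 4.1.** Under the hypotheses of Theorem 3.1, if $G$ is infinite, then

$$m\le\frac1M\,[1-(\beta\mu)^{1/2}]^2\tag{4.2}$$

*Proof.* Let $f(x)=\alpha^{|x|}$ with $1<\alpha<(\beta\mu)^{-1/2}$. By (2.1) and (4.1),

$$m\,\big[\|f\|^2-(\mathbf 1,f)^2\big]\le M^{-1}(1-1/\alpha)^2\,\|f\|^2$$

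Let $\alpha\uparrow(\beta\mu)^{-1/2}$. Then $\|f\|^2=Z(\beta\alpha^2)/Z(\beta)\to\infty$ by (3.7). On the other hand, $(\mathbf 1,f)=Z(\beta\alpha)/Z(\beta)$ stays bounded, because $(\beta/\mu)^{1/2}<\mu^{-1}$. Dividing by $\|f\|^2$ gives (4.2). ∎

**Corollary 4.1.** Suppose in addition that $c_N\asymp\mu^NN^{\gamma-1}$ or $\limsup\Gamma_N<\infty$. Then $\tau'_{\exp}\ge C^{-1}M\langle N\rangle^2$ for $\beta$ close to $\mu^{-1}$.

*Proof.* By (2.3) and (4.2), $\tau'_{\exp}\ge M\delta^{-2}-1$. By (3.11) or (3.12), respectively, $\langle N\rangle\le C/\delta$ near $\beta=\mu^{-1}$. ∎

Corollaries 3.1 and 4.1 together prove (1.1).

## 5. UPPER BOUND ON THE AUTOCORRELATION TIME, BY THE TRIANGLE INEQUALITY

If only the spectral gap is wanted, the parameter $K$ can be dispensed with as well. The argument is the usual proof of Young's convolution inequality, applied to the parent map.

**Proposition 5.1.** Under the hypotheses of Theorem 3.1, with $b_k=\min(c_k,c_{k+1})$,

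$$\frac1m\le M\Big[\sum_{k\ge0}(\beta^kb_k)^{1/2}\Big]^2\tag{5.1}$$

*Proof.* Let $f\perp\mathbf 1$. Put $d(x)=f(x)-f(x^-)$ for $x\ne\mathbf 0$, and $d(\mathbf 0)=0$. Let $d_k(x)$ be the value of $d$ at the ancestor of $x$ that lies $k$ levels closer to the root, or $0$ if $k>|x|$. Then $f-f(\mathbf 0)\mathbf 1=\sum_kd_k$.

A vertex $y\ne\mathbf 0$ has at most $b_k$ descendants of level $|y|+k$, by (3.1) applied to $y$ and to $y^-$. Each of them has mass $\beta^k\pi(y)$, so $\|d_k\|^2\le\beta^kb_k\|d\|^2$. Therefore

$$\|f\|\le\|f-f(\mathbf 0)\mathbf 1\|\le\sum_{k\ge0}(\beta^kb_k)^{1/2}\,\|d\|$$

and $\|d\|^2=M(f,(I-P)f)$ by (4.1). ∎

**Remarks.** 1. This bound is at least as strong as the gap bound in (3.6). Indeed, by the Cauchy–Schwarz inequality,

$$\Big[\sum_{k\ge0}(\beta^kb_k)^{1/2}\Big]^2\le\sum_{k\ge0}K^{-k}\,\sum_{k\ge0}(\beta K)^kc_{k+1}=\frac1{\lambda(K)}$$

2. For an infinite sub-Cayley tree, Propositions 4.1 and 5.1 give

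$$\sum_{k\ge0}(\beta^k\mu^k)^{1/2}\le(Mm)^{-1/2}\le\sum_{k\ge0}(\beta^kc_k)^{1/2}$$

The two sides coincide for the Cayley tree, where $c_k=\mu^k$. When $c_k\asymp\mu^kk^{\gamma-1}$ with $\gamma>1$, they reproduce the two exponents in (1.1) and do not close the gap between them.

## REFERENCES

1. A. Berretti and A. D. Sokal, *J. Stat. Phys.* **40**:483 (1985).
2. A. D. Sokal and L. E. Thomas, *J. Stat. Phys.* **54**:797 (1989).
3. G. F. Lawler and A. D. Sokal, *Trans. Am. Math. Soc.* **309**:557 (1988).
4. P. Diaconis and D. Stroock, *Ann. Appl. Prob.* **1**:36 (1991).
5. N. Kahale, A semidefinite bound for mixing rates of Markov chains, DIMACS Technical Report 95-41 (1995).
6. D. Aldous and J. A. Fill, working note on the Poincaré method for *Reversible Markov Chains and Random Walks on Graphs*, www.stat.berkeley.edu/~aldous/206-RWG/RWGpapers/Chap4-9.pdf.
7. J. H. Shao and Y. H. Mao, *Acta Math. Sinica (Chin. Ser.)* **50**:507 (2007).
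8. L.-D. Wang and Y.-H. Zhang, The first Dirichlet eigenvalue of birth-death process on tree, arXiv:1304.5310 (2013).
9. M.-F. Chen, *Front. Math. China* **5**:379 (2010).
10. E. Nummelin, *General Irreducible Markov Chains and Non-Negative Operators* (Cambridge University Press, Cambridge, 1984), Chapter 5.
11. I. Schur, *J. Reine Angew. Math.* **140**:1 (1911).
12. R. Brooks, *Math. Z.* **187**:425 (1984).
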